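# The structure of nonsingular semi-symmetric tensors with a nearly minimal tensor-train rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which nonsingular complex tensor equations are compressed almost as far as possible by the tensor-train (TT) format. Every TT-rank of a nonsingular semi-symmetric tensor of dimension $n$ is at least $n$. Suppose that the order is $m\ge4$ and that one interior TT-rank equals $n+e$. We prove that, after invertible linear changes of the unknowns and of the equations, the tensor is the identity tensor plus a tensor that depends on at most $400e^2$ linear combinations of the unknowns. This bound involves neither $n$ nor $m$, and no genericity is assumed. Examples show that 2 is the smallest exponent valid for all orders. We deduce a normal form for smooth hypersurfaces with a catalecticant matrix of nearly minimal rank, a bound on the CP-rank, and a reduction of the tensor equation to $O(e^2)$ continuous unknowns and a choice of roots.

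## 1 Introduction

Tensor equations arise in data fitting, discretized differential equations and higher-order Markov chains; see Feng et al. [1] and Ding and Wei [2]. For a complex tensor $\mathcal A\in\mathbb C^{[m,n]}$ of order $m$ and dimension $n$, the equation is
$$\mathcal A\mathbf x^{m-1}=\mathbf b,\qquad (\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}. \tag{1.1}$$

Feng et al. [1] solve (1.1) by a linearized alternating direction method. They store $\mathcal A$ in the TT format of Oseledets [3], so the cost of an iteration is governed by the TT-ranks. Their first test tensor is semi-symmetric and nonsingular, and its nonzero entries lie at the positions $(i_1,i_2,\dots,i_2)$. It is therefore an instance of
$$\mathcal A\mathbf x^{m-1}=P(Q\mathbf x)^{[m-1]}, \tag{1.2}$$
where $P,Q$ are invertible and $[m-1]$ denotes the componentwise power. Such a tensor has all TT-ranks equal to $n$, and its equation has a closed-form solution. This suggests a question. *Must a nonsingular semi-symmetric tensor with small TT-ranks be close in structure to (1.2)?*

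Several known results derive a decomposition from the rank of an unfolding. Cartan's theorem on exteriorly orthogonal forms [4] diagonalizes a real quartic in $n$ essential variables whose middle unfolding is positive semidefinite of rank $n$. The flat extension method of Curto and Fialkow [5], applied to tensors by Brachat et al. [6], produces commuting matrices when two nested moment matrices have equal rank. For symmetric tensors, Buczyńska and Buczyński [7], following Iarrobino and Kanev [8], show that an unfolding of rank $r$ places the tensor in the $r$-th cactus variety if each side of the unfolding has at least $r$ indices. For nonsingular tensors this requires $m\ge2n$. Koiran [9] uses commuting extensions to decompose generic third-order tensors whose CP-rank is known to be at most $4n/3$. Comparisons between TT-ranks and other ranks can be found in Ye and Lim [10].

We know of no structure theorem for arbitrary nonsingular tensors of fixed order once the rank exceeds $n$. The difficulty is that the natural matrices no longer commute. Our contributions are as follows.

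- Let $\mathcal A$ be nonsingular and semi-symmetric, and let its $k$-th TT-rank be $n+e$ for a single $k$ with $2\le k\le m-2$. Theorem 4.1 gives
$$\mathcal A\mathbf x^{m-1}=P(Q\mathbf x)^{[m-1]}+G(M\mathbf x),\qquad M\in\mathbb C^{s\times n}, \tag{1.3}$$
with $P,Q$ invertible, $G$ homogeneous of degree $m-1$, and $s\le400e^2$. The case $e=0$ is accessible by the classical methods above. The new content is the case $e>0$.
- For each even $m\ge6$, Example 6.1 gives nonsingular symmetric tensors with unbounded $e$ for which (1.3) requires $s\ge c_me^{2-2/m}$, where $c_m>0$. Example 6.2 shows that nonsingularity cannot be weakened to invertibility of the Jacobian at a generic point.
- Under the same hypotheses, Section 5 treats symmetric tensors, bounds the CP-rank and all other TT-ranks, and reduces equation (1.1).

Section 3 adapts the idea of Allendoerfer [11] that the Gauss equation of a submanifold implies its other structure equations when the second fundamental form is sufficiently nondegenerate. Example 6.1 uses the forms behind Stanley's non-unimodal Gorenstein sequences [12].

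## 2 Preliminaries

### 2.1 Basics of tensors

**Definition 2.1** A tensor $\mathcal A$ is *semi-symmetric* if its entries are symmetric in the last $m-1$ indices. It is *nonsingular* if $\mathcal A\mathbf x^{m-1}=0$ implies $\mathbf x=0$.

**Definition 2.2** The TT-rank $r_k$ is the rank of the unfolding with row index $(i_1,\dots,i_k)$ and column index $(i_{k+1},\dots,i_m)$. These are the smallest ranks in a TT-decomposition [3]. We call $r_k$ *interior* if $2\le k\le m-2$.

All vector spaces below are complex and finite-dimensional. Angle brackets denote linear span, and "generic" means outside a proper algebraic subset.

### 2.2 Basics of polar forms

Put $V=\mathbb C^n$, $d=m-1$ and $F(\mathbf x)=\mathcal A\mathbf x^d$. For a form $f$ of degree $p$ and $a\in V$, let $D_af=\frac1p\partial_af$. These operators commute, and $D_a^pf=f(a)$. For a linear form $q$ we have $D_aq^p=q(a)q^{p-1}$.

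Let $W_p$ be the span of the derivatives of order $d-p$ of the components of $F$. If $\mathcal A$ is semi-symmetric, the rows of its $k$-th unfolding are the coefficient tensors of the normalized derivatives of order $k-1$. Hence
$$r_k=\dim W_{m-k}. \tag{2.1}$$

The following facts are standard.

**Lemma 2.1**

(a) If the zero set of a homogeneous polynomial map on $\mathbb C^p$ has dimension at most $g$, then its Jacobian has rank at least $p-g$ at some point.

(b) If $B_0$ has maximal rank in a linear space of linear maps, then $B(\ker B_0)\subseteq\operatorname{im}B_0$ for every $B$ in that space.

(c) Let $q_i$, $i\in I$, be independent linear forms, and let $p\ge j\ge2$. If all derivatives of order $p-j$ of a form of degree $p$ lie in $\langle q_i^j\rangle$, then the form lies in $\langle q_i^p\rangle$.

*Proof* Part (a) follows from the fibre dimension theorem and generic smoothness. If (b) failed, $B_0+tB$ would have larger rank for small $t\ne0$. For (c), complete the $q_i$ to coordinates. A monomial other than the $q_i^p$, $i\in I$, has a divisor of degree $j$ other than the $q_i^j$, $i\in I$, and this divisor appears in a derivative. ∎

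**Property 2.1** Let $\mathcal A$ be nonsingular and semi-symmetric. Then every TT-rank is at least $n$. Moreover, there is $\ell\in V$ with the following properties whenever $2\le j\le d-1$ and $\dim W_j=n+e$.

(a) The kernel of $D_\ell^{j-1}$ on $W_j$ has dimension $e$.

(b) The space $D_\ell W_{j+1}$ has codimension at most $e$ in $W_j$.

(c) The map $D_\ell^2:W_{j+1}\to W_{j-1}$ has rank at least $n$.

*Proof* By Lemma 2.1(a), the Jacobian of $F$ is invertible at some $\ell$. Thus $D_\ell^{d-1}:W_d\to V^*$ is an isomorphism. All assertions follow because this map factors through $W_d\to W_{d-1}\to\dots\to W_1$. ∎

In particular $r_1=r_{m-1}=n$, so only the interior ranks carry information.

### 2.3 Nilpotent elements of a commutative algebra

The next lemma is a weak characteristic-zero relative of Eggert's conjecture; see Bergman [13] for questions of this kind.

**Lemma 2.2** Let $R$ be a finite-dimensional commutative algebra with nilradical $J$. Suppose that some subspace of codimension $g$ contains no nonzero element of square zero. Then $\dim J\le3g$.

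*Proof* The cone $\{z\in R:z^2=0\}$ meets that subspace only at 0, so its dimension is at most $g$. Apply Lemma 2.1(a) to the squaring map on $J$. We obtain $z\in J$ such that multiplication by $z$ on $J$ has at most $g$ Jordan blocks. Denote their sizes by $\lambda_i$.

Let $J_p=\{u\in z^pJ:z^pu=0\}$. For $p\le p'$ we have $J_pJ_{p'}=0$. Hence the subspace $\sum_pJ_p$ lies in the cone and has dimension at most $g$. It contains a subspace of dimension $\lfloor\lambda_i/2\rfloor$ in the $i$-th block. Therefore
$$\dim J\le\sum_i\big(2\lfloor\lambda_i/2\rfloor+1\big)\le3g.\qquad∎$$

## 3 Commuting operators from two adjacent TT-cores

The maps $D_a:W_{j+1}\to W_j$ and $D_a:W_j\to W_{j-1}$ are slices of two adjacent TT-cores. In this section we obtain commuting operators from them, after discarding $O(e^2)$ directions $a$.

### 3.1 The extension lemma

**Lemma 3.1** Let $V'$ be a vector space and $\ell\in V'$. Let $\alpha_a:U\to E$ and $\beta_a:E\to U'$ be linear maps depending linearly on $a\in V'$, with $\beta_a\alpha_b=\beta_b\alpha_a$. Suppose that $C=E/\alpha_\ell U$ and $K=\ker\beta_\ell$ have dimension at most $e$. Let $Y_a:U\to C$ and $X_a:K\to U'$ be induced by $\alpha_a$ and $\beta_a$. Assume that

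(i) for each nonzero $\varphi\in C^*$, the map $a\mapsto\varphi Y_a$ has rank greater than $5e$;

(ii) for each nonzero $z\in K$, the map $a\mapsto X_az$ has rank greater than $5e$.

Then there are commuting operators $T_a$ on $E$, linear in $a$, such that $\alpha_a=T_a\alpha_\ell$ and $\beta_a=\beta_\ell T_a$.

*Proof* We first show that
$$Y_bU_0=C\ \text{ for generic }b,\quad\text{whenever }\operatorname{codim}_UU_0\le4e. \tag{3.1}$$
Choose $b$ so that $Y_b|_{U_0}$ has maximal rank, and let $\varphi$ annihilate its image. By Lemma 2.1(b), every $\varphi Y_a$ vanishes on $U_0\cap\ker Y_b$, which has codimension at most $5e$. Thus $\varphi=0$ by (i).

For $v\in\ker Y_a$ we have
$$\beta_a\alpha_bv=\beta_b\alpha_av\in\beta_b\alpha_\ell U\subseteq\beta_\ell E.$$
By (3.1), these vectors $\alpha_bv$ together with $\alpha_\ell U$ span $E$. Hence $\beta_aE\subseteq\beta_\ell E$. The hypotheses are invariant under transposition, so also $\ker\alpha_\ell\subseteq\ker\alpha_a$.

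We can therefore choose operators $S_a$ on $E$, linear in $a$, with $S_a\alpha_\ell=\alpha_a$ and $\beta_\ell S_a=\beta_a$. Define them on $\alpha_\ell U$ by the first equation, and on a complement by a linear section of $\beta_\ell$.

Since $\beta_\ell[S_a,S_b]\alpha_\ell=0$, the map $\omega_{ab}=[S_a,S_b]\alpha_\ell$ takes values in $K$, and $\beta_\ell[S_a,S_b]$ induces a map $\omega'_{ab}$ on $C$. The Jacobi identity gives
$$X_c\omega_{ab}+X_a\omega_{bc}+X_b\omega_{ca}=\omega'_{ab}Y_c+\omega'_{bc}Y_a+\omega'_{ca}Y_b. \tag{3.2}$$

Fix $a$. Suppose that $v,v'\in\ker Y_a$ and $Y_bv=Y_{b'}v'$, and put $z=\omega_{ab}v-\omega_{ab'}v'$. The vectors $c$ with $Y_cv=Y_cv'=0$ form a subspace of codimension at most $2e$. For these $c$, subtracting two instances of (3.2) gives
$$X_cz\in X_aK+X_bK+X_{b'}K.$$
Thus $c\mapsto X_cz$ has rank at most $5e$, and $z=0$ by (ii).

Choose $b'$ with $Y_{b'}(\ker Y_a)=C$. By the preceding paragraph, the rule $Y_{b'}v'\mapsto-\omega_{ab'}v'$ defines a linear map $Z_a:C\to K$, and
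$$Z_aY_bv=-\omega_{ab}v\qquad(b\in V',\ v\in\ker Y_a). \tag{3.3}$$
The map $Z_a$ is linear in $a$. To see this, apply (3.3) on $\ker Y_a\cap\ker Y_{a'}$ and use (3.1).

Regard $Z_a$ as an operator on $E$, and set $T_a=S_a+Z_a$. The two required factorizations still hold, and
$$[T_a,T_b]\alpha_\ell=\omega_{ab}+Z_aY_b-Z_bY_a.$$
This map vanishes on $\ker Y_a$ by (3.3), and on $\ker Y_b$ by antisymmetry. For generic $b$ these kernels span $U$, by (3.1). Hence $[T_a,T_b]\alpha_\ell=0$ for all $a,b$.

Finally, apply the Jacobi identity for $T_a,T_b,T_c$ to $\alpha_\ell v$, where $v\in\ker Y_a\cap\ker Y_b$. Only one term remains, namely $[T_a,T_b]\alpha_cv=0$. By (3.1), it follows that $[T_a,T_b]=0$. ∎

### 3.2 Removing the degenerate directions

We use the following assumption through the end of Section 5.

**Assumption 3.1** The tensor $\mathcal A$ is nonsingular and semi-symmetric, and $r_k=n+e$ for some $2\le k\le m-2$. We put $j=m-k$ and fix $\ell$ as in Property 2.1.

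**Theorem 3.1** Under Assumption 3.1, there are a subspace $V'\subseteq V$ containing $\ell$, of codimension $\kappa\le5e^2$, and subspaces $W^-\subseteq W^+\subseteq W_j$ such that
$$D_aW_{j+1}\subseteq W^+,\qquad D_aW^-=0\qquad(a\in V'). \tag{3.4}$$
On $E=W^+/W^-$ there are commuting operators $T_a$, linear in $a\in V'$, with
$$[D_af]=T_a[D_\ell f],\qquad D_aw=D_\ell T_aw\qquad(f\in W_{j+1},\ w\in E). \tag{3.5}$$

*Proof* Start with $V'=V$, $W^+=W_j$ and $W^-=0$. Whenever (3.4) holds, $D_a$ induces maps $\alpha_a:W_{j+1}\to E$ and $\beta_a:E\to W_{j-1}$. By Property 2.1(c), the number $e'=\dim E-n$ is nonnegative and bounds $\dim C$ and $\dim K$. We test Lemma 3.1 with $e'$ in place of $e$.

If (i) fails for $\varphi$, replace $V'$ by $\{a\in V':\varphi\alpha_a=0\}$ and replace $W^+$ by the preimage of $\ker\varphi$. If (ii) fails for $z$, replace $V'$ by $\{a\in V':\beta_az=0\}$ and add a representative of $z$ to $W^-$.

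Either step preserves (3.4) and keeps $\ell$ in $V'$. It lowers $e'$ by one and lowers $\dim V'$ by at most $5e'$. The process therefore stops with $\kappa\le5(1+\dots+e)\le5e^2$, and Lemma 3.1 then applies. ∎

## 4 Structure analysis

We keep the objects of Theorem 3.1, and note that $\kappa+e\le6e^2$. We first find many simple joint eigenvalues of the $T_a$. We then show that most of the corresponding eigenvectors are powers of linear forms on all of $V$. Finally we bound the number of variables that remain after these powers are subtracted.

**Lemma 4.1** There are a set $I$ with $n+e-|I|\le42e^2$ and forms $\phi_i\in W^+$, $i\in I$, with the following properties.

(a) Each $[\phi_i]$ spans a one-dimensional joint generalized eigenspace of the $T_a$, and $\phi_i(\ell)=1$.

(b) The linear forms $q_i=D_\ell^{j-1}\phi_i$ have independent restrictions to $V'$.

(c) For $a\in V'$, we have $T_a[\phi_i]=q_i(a)[\phi_i]$ and $D_a\phi_i=q_i(a)D_\ell\phi_i$.

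*Proof* Define $\varepsilon\in E^*$ by $\varepsilon(w)=w(\ell)$. Iterating (3.5) gives $w(a)=\varepsilon(T_a^jw)$ for $a\in V'$. Let $R$ be the unital algebra generated by the $T_a$, modulo the ideal $\{T:\varepsilon T=0\}$. The map $T\mapsto\varepsilon T$ embeds $R$ in $E^*$, so $\dim R\le n+e$.

Suppose that $T_a^2=0$ in $R$. Since $j\ge2$, every form in $W^+$ vanishes at $a$. This includes the components of $D_a^{d-j}F$. Thus $F(a)=0$, and $a=0$ by nonsingularity.

Consequently $V'$ embeds in $R$ with codimension $g\le\kappa+e$, and Lemma 2.2 applies. The number $\nu$ of characters of $R$ satisfies
$$\nu\ge\dim R-3g=n-\kappa-2g.$$

Each character corresponds to a joint generalized eigenspace on which $\varepsilon\ne0$. At least $2\nu-(n+e)$ of these spaces have dimension one. Distinct characters are independent on $R$, and restriction to $V'$ lowers the dimension of their span by at most $g$. We may therefore select a set $I$ of these simple characters that is independent on $V'$ and satisfies
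$$n+e-|I|\le2(\kappa+e)+5g\le42e^2.$$

Normalize the eigenvectors by $\varepsilon[\phi_i]=1$. Equation (3.5) then identifies the eigenvalue with $q_i(a)$ and gives (c). ∎

For $f\in W_{j+1}$, let $\tau_i(f)$ be the coefficient of $[\phi_i]$ in the joint spectral decomposition of $[D_\ell f]$. Define
$$w(f,b)=D_bf-\sum_{i\in I}\tau_i(f)q_i(b)\phi_i\in W_j\qquad(b\in V),$$
$$\mathcal F=\{f\in W_{j+1}:[D_\ell f]\in\langle[\phi_i]:i\in I\rangle\}.$$
The following three facts hold for $I$ and for every subset of $I$. Whenever we shrink $I$, we redefine $w$ and $\mathcal F$ accordingly.

- **(F1)** For $a\in V'$ and $f\in W_{j+1}$, the forms $w(f,a)$ lie in a fixed space of dimension at most $n+e-|I|$. By (3.5), this space can be taken as the preimage of the sum of the other generalized eigenspaces.
- **(F2)** For $a\in V'$ and $f\in\mathcal F$, we have $w(f,a)\in W^-$, again by (3.5).
- **(F3)** For $B\subseteq I$, the map $(\tau_i)_{i\in B}$ has rank at least $|B|-e$ on $\mathcal F$. This follows from Property 2.1(b).

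**Lemma 4.2** After removing at most $20e^2$ indices from $I$, we may take $\phi_i=q_i^j$ for all $i\in I$.

*Proof* **Step 1.** We arrange that $D_\ell\phi_i=q_i^{j-1}$. Put
$$\psi_i(b)=(D_b-q_i(b)D_\ell)D_\ell\phi_i.$$
For $f\in\mathcal F$ and $a\in V'$, (F2) and Lemma 4.1(c) give
$$D_a^2w(f,b)=\sum_{i\in I}\tau_i(f)q_i(a)^2\psi_i(b). \tag{4.1}$$
Moreover,
$$D_a^{j-2}\psi_i(b)=q_i(a)^{j-2}D_\ell^{j-2}\psi_i(b)=0.$$
Hence $w(f,b)$ vanishes on $V'$.

The forms in $W_j$ that vanish on $V'$ are mapped by $D_\ell^{j-1}$ into the annihilator of $V'$. By Property 2.1(a),
$$\dim\{w\in W_j:w|_{V'}=0\}\le\kappa+e\le6e^2. \tag{4.2}$$

Let $B$ be the set of indices with $\psi_i\not\equiv0$. Choose $b$ with $\psi_i(b)\ne0$ for all $i\in B$. If $w(f,b)=0$, then (4.1) and Lemma 4.1(b) imply $\tau_i(f)=0$ for all $i\in B$. Thus (F3) and (4.2) give $|B|\le6e^2+e\le7e^2$.

Remove $B$. For each remaining index, iterating $D_bD_\ell\phi_i=q_i(b)D_\ell^2\phi_i$ gives $D_\ell\phi_i=q_i^{j-1}$.

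**Step 2.** Let $\mathcal C_p$ be the space of forms of degree $p$ annihilated by all $D_a$ with $a\in V'$. Let $\mathcal L_p$ be the space of those annihilated by all $D_aD_{a'}$ with $a,a'\in V'$. Each $D_b$, $b\in V$, induces a map $\mathcal L_p/\mathcal C_p\to\mathcal L_{p-1}/\mathcal C_{p-1}$. For $p\ge2$ these maps have no common kernel, because a form of positive degree is determined by its derivatives.

By Step 1, $g_i=\phi_i-q_i^j$ lies in $\mathcal C_j$. Let $B'=\{i\in I:g_i\notin W^-\}$. It suffices to prove $|B'|\le13e^2$.

For $f\in\mathcal F$, put $h_f=f-\sum_i\tau_i(f)q_i^{j+1}$. Then
$$D_bh_f=w(f,b)+\sum_i\tau_i(f)q_i(b)g_i. \tag{4.3}$$
By (F2), we have $h_f\in\mathcal L_{j+1}$. Let $\bar H$ be the space of their classes modulo $\mathcal C_{j+1}$, and let $\bar W$ be the image of $W_j\cap\mathcal L_j$ modulo $\mathcal C_j$. Equation (4.3) gives $D_b\bar H\subseteq\bar W$ for all $b\in V$.

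Choose a linear functional $\gamma$ on forms of degree $j$ that vanishes on $W^-$ and is nonzero at every $g_i$ with $i\in B'$. Define $\Gamma:\bar H\to(V')^*$ by $\Gamma(h)(a)=\gamma(D_ah)$. By (4.3) and (F2),
$$\Gamma(h_f)=\sum_{i\in B'}\tau_i(f)\gamma(g_i)\,q_i|_{V'}.$$
Therefore $|B'|\le e+\operatorname{rank}\Gamma$ by (F3). We bound this rank in two cases.

*Case $j\ge3$.* The operator $D_\ell^{j-1}$ annihilates $\mathcal L_j$, so $\dim\bar W\le e$. Choose $b_1,\dots,b_e$ such that the $D_{b_\mu}$ have no common kernel on $\bar W$. If they all annihilate $h\in\bar H$, then they annihilate every $D_bh$. Hence $D_bh=0$ for all $b$, and $h=0$. Thus $\bar H$ embeds in $\bar W^{\oplus e}$, and $\operatorname{rank}\Gamma\le e^2$.

*Case $j=2$.* Now $\dim\bar W\le6e^2$ by (4.2). Choose $b$ such that $D_b:\bar H\to\bar W$ has maximal rank. For $h$ in its kernel, Lemma 2.1(b) gives $D_{b'}h\in D_b\bar H$. Hence $D_{b''}D_{b'}h\in D_b\bar W$ for all $b',b''$. Under the identification $\mathcal L_1/\mathcal C_1=(V')^*$, the map $\Gamma$ is a linear combination of the operators $D_{b''}D_{b'}$. It follows that $\Gamma(\ker D_b)\subseteq D_b\bar W$, and $\operatorname{rank}\Gamma\le2\dim\bar W\le12e^2$.

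In both cases $|B'|\le13e^2$. ∎

We now have $q_i^j\in W_j$ and $q_i(\ell)=1$ for $i\in I$, and
$$t:=n+e-|I|\le62e^2.$$

**Lemma 4.3** There is a subspace $N\subseteq V$ of codimension at most $200e^2$ such that
$$D_vf=\sum_{i\in I}\tau_i(f)q_i(v)q_i^j\qquad(v\in N,\ f\in W_{j+1}). \tag{4.4}$$

*Proof* Let $H$ be the space of all forms $f-\sum_i\tau_i(f)q_i^{j+1}$ with $f\in W_{j+1}$. Their first derivatives lie in $W_j$. We must find $N$ with $D_vH=0$ for $v\in N$.

**Step 1.** By (F1), the map $b\mapsto D_bh$ has rank at most $t+\kappa$ for each $h\in H$. Choose $h_0\in H$ for which this rank is maximal, and let $N_0$ be the kernel. For $v\in N_0$ and $h\in H$, Lemma 2.1(b) gives $D_vh=D_bh_0$ for some $b$. Hence $D_v^2H=0$.

Suppose that $\sum_ic_iq_i^j$ lies in the span of the first derivatives of $H$. Applying $D_\ell^{j-2}$ shows that the quadratic form $\sum_ic_iq_i^2$ vanishes on $N_0$. Its rank, which is the number of nonzero $c_i$, is therefore at most $2(t+\kappa)$.

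These vectors $(c_i)$ form a linear space. The union $S\subseteq I$ of their supports is the support of a generic member, so $|S|\le2(t+\kappa)$.

Put $H'=H+\langle q_i^{j+1}:i\in S\rangle$, and let $W'$ be the span of its first derivatives. Since the derivatives of $W_{j+1}$ span $W_j$, the choice of $S$ gives
$$W_j=W'\oplus\langle q_i^j:i\in I\setminus S\rangle,\qquad\dim W'=t+|S|\le196e^2.$$
The projection onto $W'$ maps $D_\ell W_{j+1}$ into $D_\ell H'$. By Property 2.1(b), we can choose $h_1,\dots,h_e\in H'$ whose first derivatives, together with $D_\ell H'$, span $W'$.

**Step 2.** Let $N_1$ be the common kernel of the linear forms in $D_\ell^{j-1}W'$. Its codimension is at most $196e^2$. For $v\in N_1$ and $h\in H'$, the linear form $D_\ell^{j-1}D_vh$ takes the value $D_vD_\ell^{j-1}D_bh=0$ at each $b$. Thus $D_vh$ lies in the $e$-dimensional kernel from Property 2.1(a). It follows that
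$$N=\{v\in N_1:D_vh_1=\dots=D_vh_e=0\}$$
has codimension at most $197e^2$ in $V$.

Fix $v\in N$ and put $L=D_vH'$. For every $b\in V$,
$$D_bL\subseteq D_vW'=D_\ell L.$$
By iteration, every derivative of order $j$ of a form in $L$ belongs to $D_\ell^jL=0$. These forms have degree $j$, so $L=0$. ∎

**Theorem 4.1** Let $\mathcal A\in\mathbb C^{[m,n]}$ be nonsingular and semi-symmetric. Suppose that $r_k=n+e$ for some $2\le k\le m-2$. Then there are invertible $P,Q\in\mathbb C^{n\times n}$, a matrix $M\in\mathbb C^{s\times n}$ with $s\le400e^2$, and a homogeneous map $G:\mathbb C^s\to\mathbb C^n$ of degree $m-1$ such that
$$\mathcal A\mathbf x^{m-1}=P(Q\mathbf x)^{[m-1]}+G(M\mathbf x).$$

*Proof* Take $N$ from Lemma 4.3 and put $\sigma=\operatorname{codim}N$. Remove from $I$ the indices with $q_i|_N=0$, which do not contribute to (4.4). By (4.4) and Lemma 2.1(c),
$$D_vF=\sum_{i\in I}u_i(v)\,q_i^{d-1}\qquad(v\in N)$$
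for linear maps $u_i:N\to\mathbb C^n$.

The forms $q_i^{d-2}$ are independent because $d\ge3$. The identity $D_vD_{v'}F=D_{v'}D_vF$ therefore gives $u_i(v)q_i(v')=u_i(v')q_i(v)$. Hence $u_i(v)=q_i(v)\mathbf p_i$ for fixed vectors $\mathbf p_i$. It follows that $F-\sum_{i\in I}\mathbf p_iq_i^d$ is constant along the cosets of $N$, so it depends on $\sigma$ linear forms.

On $N$, the map $\sum_i\mathbf p_iq_i^d$ equals $F$ and has no nonzero root. By Lemma 2.1(a), there is $I'\subseteq I$ of size $n-\sigma$ for which the $\mathbf p_i$ are independent.

Extend $(q_i)_{i\in I}$ to the rows of an invertible matrix $Q$. Extend $(\mathbf p_i)_{i\in I'}$, in the corresponding positions, to the columns of an invertible matrix $P$. Then $F(\mathbf x)-P(Q\mathbf x)^{[d]}$ depends only on the preceding $\sigma$ forms and on the $\sigma$ rows of $Q$ outside $I'$. Thus $s\le2\sigma\le400e^2$. ∎

**Remark 4.1** For $e=0$ we recover (1.2). The constant 400 has not been optimized, and the conclusion is informative when $n>400e^2$. Semi-symmetry is a restriction, because symmetrizing the last indices preserves (1.1) but may increase the TT-ranks.

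## 5 Extensions

### 5.1 Symmetric tensors

A symmetric tensor is nonsingular exactly when the form $f(\mathbf x)=\mathcal A\mathbf x^m$ defines a smooth projective hypersurface. Its TT-ranks are the catalecticant ranks of $f$.

**Theorem 5.1** If $\mathcal A$ is symmetric and satisfies Assumption 3.1, then
$$\mathcal A\mathbf x^m=q_1(\mathbf x)^m+\dots+q_n(\mathbf x)^m+g(M\mathbf x),$$
where the $q_i$ are independent linear forms and $g$ is a form in at most $400e^2$ variables.

*Proof* The components of $F$ are the normalized first derivatives of $f$. Hence, for $v\in N$, the derivatives of order $d-j$ of $D_vf$ lie in $D_vW_{j+1}$. The first two paragraphs of the proof of Theorem 4.1, applied to $f$, give scalars $c_i$ such that $f-\sum_ic_iq_i^m$ is constant along the cosets of $N$.

The gradient of this difference vanishes on $N$. By nonsingularity, the $q_i$ with $c_i\ne0$ have no common nonzero root in $N$, so there are at least $n-\sigma$ of them. Rescale them and complete them to a basis. Subtracting the added powers from the remainder uses at most $\sigma$ further variables. ∎

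### 5.2 The CP-rank and the other TT-ranks

**Corollary 5.1** Under Assumption 3.1, put $s=400e^2$. Then
$$\operatorname{rank}_{\rm CP}\mathcal A\le n+\binom{s+m-2}{m-1},\qquad r_{m-p}\le n+\binom{s+p-1}{p}\quad(1\le p\le m-1).$$

*Proof* The space of forms of degree $p$ in $s$ variables has a basis of $\binom{s+p-1}{p}$ powers of linear forms. Expand the components of $G$ and their derivatives in such bases, and use (2.1). ∎

For fixed $m$ and $e$, all these ranks thus exceed $n$ by an amount bounded independently of $n$.

### 5.3 Reduction of the tensor equation

**Corollary 5.2** Under Assumption 3.1, the solutions of (1.1) are exactly the vectors $\mathbf x=Q^{-1}\mathbf y$ for which some $\mathbf w\in\mathbb C^s$ satisfies
$$\mathbf y^{[m-1]}=P^{-1}\big(\mathbf b-G(\mathbf w)\big),\qquad\mathbf w=MQ^{-1}\mathbf y.$$

*Proof* Substitute $\mathbf y=Q\mathbf x$ and $\mathbf w=M\mathbf x$ in Theorem 4.1. ∎

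The first equation determines $\mathbf y$ from $\mathbf w$ up to a choice of roots. What remains is a system of $s\le400e^2$ equations in $\mathbf w$, as in the Sherman–Morrison–Woodbury reduction of a linear system. We make no claim about the cost of choosing the roots.

## 6 Examples

Both examples use the following observation. Suppose that (1.3) holds, and put $N=\ker M$. Let $q_i$ be the rows of $Q$ and $I=\{i:q_i|_N\ne0\}$. For $v\in N$, the $i$-th component of $P^{-1}D_vF$ is $q_i(v)q_i^{m-2}$. Hence
$$q_i^{m-2}\in W_{m-2}\quad(i\in I),\qquad|I|\ge n-s. \tag{6.1}$$

### 6.1 The exponent is optimal

**Example 6.1** Let $m=2k\ge6$. Take variables $y_1,\dots,y_p$, and one variable $z_\alpha$ for each monomial $y^\alpha$ of degree $m-1$. Thus $n=p+\binom{p+m-2}{m-1}$. Let $\mathcal A$ be the symmetric tensor of
$$f=\sum_iy_i^m+\sum_\alpha z_\alpha^m+\delta\sum_\alpha z_\alpha y^\alpha.$$
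Nonsingularity is an open condition, so it holds for small $\delta\ne0$.

A nonzero derivative of order $k$ of the last sum either uses only the $y$-variables, or is a form of degree $k$ in $y$. Therefore
$$e=r_k-n\le2\binom{p+k-1}{k}. \tag{6.2}$$

Consider any representation (1.3). Every monomial occurring in $W_{m-2}$ is either some $z_\alpha^{m-2}$ or has degree at most one in $z$. If $q_i$ involved $z_\alpha$ and another variable $u$, then $q_i^{m-2}$ would contain $z_\alpha^{m-3}u$. By (6.1), each $q_i$ with $i\in I$ is therefore a multiple of one $z_\alpha$ or a form in $y$ alone. At most $p$ are of the second kind.

Let $v\in N$ have zero $y$-components. The first derivatives of $D_vf$ lie in $\langle q_i^{m-2}:i\in I\rangle$. By Lemma 2.1(c), $D_vf\in\langle q_i^{m-1}:i\in I\rangle$. Setting $z=0$ shows that $\sum_\alpha v_\alpha y^\alpha$ lies in a fixed space of dimension at most $p$. The vectors $v$ under consideration thus form a space of dimension at most $p$, and
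$$s\ge\binom{p+m-2}{m-1}-p. \tag{6.3}$$

For fixed $m$ and large $p$, (6.2) and (6.3) give $s\ge c_me^{2-2/m}$. Also $e\to\infty$, by (6.3) and Theorem 4.1. No exponent below 2 can therefore serve for all orders, even with a constant depending on $m$.

### 6.2 Nonsingularity is necessary

**Example 6.2** Let $m\ge4$ and $n\ge2$. Identify $V$ with the algebra $\mathbb C[t]/(t^n)$, and put $F(x)=x^{m-1}$. The Jacobian is invertible at every unit. Moreover $W_p=\{x\mapsto\lambda(x^p):\lambda\in V^*\}$, so all TT-ranks equal $n$.

Suppose that $q^{m-2}\in W_{m-2}$ for a nonzero linear form $q$. Polarization gives
$$\lambda(x_1\cdots x_{m-2})=q(x_1)\cdots q(x_{m-2}).$$
It follows that $q(1)\ne0$ and that $q/q(1)$ is multiplicative. The algebra has only one character. By (6.1), every representation (1.3) has $s\ge n-1$, although $e=0$.

## 7 Conclusions

A nonsingular semi-symmetric complex tensor with one interior TT-rank equal to $n+e$ is equivalent to the identity tensor plus a tensor in $O(e^2)$ variables. The exponent is optimal among bounds valid for all orders. We have not determined the best exponent for a fixed order. It also remains open whether the remainder can always be chosen with $k$-th TT-rank $O(e)$.
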